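\documentclass[12pt]{article}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}[1]{\operatorname{E}\left[#1\right]}
\newcommand{\Var}[1]{\operatorname{Var}\left[#1\right]}
\newcommand{\Cov}[1]{\operatorname{Cov}\left[#1\right]}
\newcommand{\Yb}{\overline{Y}}
\newcommand{\Xb}{\overline{X}}
\newcommand{\tree}{\mathcal{Y}_n}

\begin{document}

\title{A short proof of the limit theorem for the
Yule--Ornstein--Uhlenbeck sample mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An Ornstein--Uhlenbeck trait evolves on a Yule tree with $n$ tips.
Bartoszek and Sagitov showed that the average of the tip values has three
kinds of limit behaviour, according to whether the adaptation rate is above,
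at, or below half the speciation rate. We give a short, self-contained proof
of their complete theorem. If the tips are placed on a circle, the ages of
the gaps between them are independent exponential variables, and the
conditional variance of the sample mean is a linear combination of moving
averages. Chebyshev's inequality then yields both central limit theorems.
For slow adaptation, one martingale with a deterministic normalization gives
convergence almost surely and in $L^2$.
\end{abstract}

\noindent Keywords: central limit theorem, coalescent point process,
martingales, Ornstein--Uhlenbeck process, phylogenetics, Yule tree

\section{Introduction}

Trait values measured on related species are dependent, because the species
share part of their history. A common model lets the trait follow an
Ornstein--Uhlenbeck process along a phylogeny, with a pull of strength
$\alpha$ towards an optimum $\theta$ \cite{Hansen}. When the phylogeny is
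unknown, one can model it by a Yule tree and estimate $\theta$ by the sample
mean. Bartoszek and Sagitov \cite{BS} determined the limit behaviour of this
estimator. For unit speciation rate it is asymptotically normal if
$\alpha\ge 1/2$, and converges almost surely after scaling by $n^\alpha$ if
$\alpha<1/2$.

Given the tree, the sample mean is normal, so the difficulty for
$\alpha\ge1/2$ is to show that its conditional variance is close to a
constant. In \cite{BS} this is approached through the coalescence time of a
random pair of tips: its distribution, its Laplace transform, and an estimate
of double sums over the coalescence events of two such pairs. Bartoszek
\cite{B} corrected the rate in that estimate and added jumps to the model.
Bartoszek and Erhardsson \cite{BE} rederived the two central limit theorems,
with error bounds, by Stein's method, taking the same estimate as an input.
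For $\alpha<1/2$, the argument of \cite{BS} combines two martingales and uses
the joint Laplace transform of the tree height and the coalescence time.

This paper keeps the conditioning on the tree and avoids those computations.
We place the tips on a circle, where the tree is encoded by $n$ independent
exponential variables. The covariance of two tips is read off from the two
arcs joining them, and an arc of length $d$ contributes a term with mean of
order $d^{-2\alpha}$. The threshold $\alpha=1/2$ is thus the point where
$\sum d^{-2\alpha}$ starts to converge, and concentration holds because
disjoint arcs are independent. For $\alpha<1/2$ we only need to divide the
sample mean by a deterministic product to obtain a martingale.

Section \ref{Smain} states the model and the theorem. Section \ref{Scircle}
describes the circle, Section \ref{Scov} expresses the conditional variance
through it, and Section \ref{Sproof} completes the proof. Section
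\ref{Scons}, which is not needed for the theorem, gives a short proof that the
sample variance is consistent.

The circle is a variant of the coalescent point process, which encodes a tree
by the node depths between consecutive tips on a line \cite{AP,G,LS}. The
closest earlier result is due to Gernhard \cite[Corollary 2.4 and
Section 6.1]{G}. She shows that in the present model the $n-1$ node depths are
exchangeable but dependent, and that together with the tree height they are
the order statistics of $n$ independent variables. Our contribution is to
insert the height as an $n$th gap that closes the line into a circle, and to
derive from this the formula of Lemma \ref{Lv} and its concentration. The
deterministic normalization of the martingale is a standard device for urns
and reinforced walks, see for example \cite{Bercu}. The same three regimes
occur for branching processes observed at a fixed time \cite{AM,CZ}, and a
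related transition for estimation on a known tree is found in \cite{AHR}.
No result from these papers is assumed below.

\section{The model and main results}\label{Smain}

\begin{definition}\label{def}
Let $T_1,T_2,\ldots$ be independent exponential variables with rates
$1,2,\ldots$, and put $U_0=0$, $U_n=T_1+\cdots+T_n$. A single lineage starts
at time $0$. At time $U_k$, $k\ge1$, one of the $k$ current lineages, chosen
uniformly and independently of everything else, splits in two. The
\emph{Yule $n$-tree} is the tree grown up to time $U_n$, just before the $n$th
split.
\end{definition}

The trait starts from a constant $X_0$ and obeys
$\mathrm dX=-\alpha(X-\theta)\,\mathrm dt+\sigma\,\mathrm dB$ along each
lineage, where $\alpha,\sigma>0$. Two daughters inherit the value of their
parent, and the noises on different branches are independent of each other
and of the tree. We work with the normalized trait
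$Y=(X-\theta)/\sqrt{\sigma^2/2\alpha}$, whose initial value is
$\delta=(X_0-\theta)/\sqrt{\sigma^2/2\alpha}$. In time $t$ along a lineage it
moves from $y$ to
\begin{equation}\label{OU}
e^{-\alpha t}y+\sqrt{1-e^{-2\alpha t}}\,Z,
\end{equation}
with $Z$ an independent standard normal variable. Let $\Xb_n$ and $\Yb_n$ be
the averages of $X$ and $Y$ over the tips of the Yule $n$-tree.

\begin{theorem}[Bartoszek and Sagitov {\cite[Theorem 2.1]{BS}}]\label{main}
The following limits hold as $n\to\infty$.

(i) For $\alpha>1/2$, \
$\sqrt n\,\Yb_n\stackrel{d}{\to}N\big(0,\frac{2\alpha+1}{2\alpha-1}\big)$.

(ii) For $\alpha=1/2$, \ $\sqrt{n/\ln n}\;\Yb_n\stackrel{d}{\to}N(0,2)$.

(iii) For $0<\alpha<1/2$, the sequence $n^\alpha\Yb_n$ has a limit
$Y_{\alpha,\delta}$ almost surely and in $L^2$, and
\[
\E{Y_{\alpha,\delta}}=\delta\,\Gamma(1+\alpha),\qquad
\E{Y_{\alpha,\delta}^2}=\Big(\delta^2+\frac{4\alpha}{1-2\alpha}\Big)
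\Gamma(1+2\alpha).
\]
\end{theorem}

By Section \ref{Scons}, the sample variance $S_n^2$ of the tip values of $X$
converges in probability to $\sigma^2/2\alpha$. The three limit distributions
therefore persist when $\Yb_n$ is replaced by $(\Xb_n-\theta)/S_n$, which is
the basis of the confidence intervals for $\theta$ in \cite{BS}.

\begin{remark}
In \cite{BS} the $n$-tree is defined from the tips downwards, by merging
uniformly chosen pairs of branches, with the same times $T_k$. The two
definitions give the same law. Indeed, distinguish left and right daughters
at random and label the tips at random. The $\prod_{k=2}^nk(k-1)$ sequences of
ordered mergers, and the $(n-1)!$ sequences of splits combined with the $n!$
labellings, are two equiprobable enumerations of the same $n!(n-1)!$ trees,
cf.\ \cite[Theorem 2.3]{G}. Definition \ref{def} also puts all $n$ on one
probability space, as part (iii) requires. This is the coupling used in the
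martingale argument of \cite{BS}.
\end{remark}

\section{Placing the tips of the Yule $n$-tree on a circle}\label{Scircle}

Since $\E{e^{-xT_k}}=k/(k+x)$, for $x>0$ we have
\begin{equation}\label{b}
b_{n,x}:=\E{e^{-xU_n}}=\prod_{k=1}^n\frac{k}{k+x}
\sim\Gamma(1+x)\,n^{-x},\qquad n\to\infty,
\end{equation}
the last step being Euler's limit formula for the gamma function.

Fix $n$ and read tip indices modulo $n$. Let $\tau_{ij}$ be the time from the
tips $i,j$ back to their most recent common ancestor, with $\tau_{ii}=0$.

\begin{lemma}\label{Lcircle}
The tips can be numbered, and independent standard exponential variables
$E_1,\ldots,E_n$ defined, so that the arc maxima
\[
G_{i,d}=\max(E_i,E_{i+1},\ldots,E_{i+d-1}),\qquad 1\le d\le n,
\]
have the following properties. For every $i$ we have $G_{i,n}=U_n$, and for
$1\le d<n$ the numbers $G_{i,d}$ and $G_{i+d,n-d}$ equal $\tau_{i,i+d}$ and
$U_n$ in some order.
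\end{lemma}

\begin{proof}
Keep the current lineages on a circle, separated by gaps. At time $0$ there is
one lineage and one gap $g_1$. At time $U_{k-1}$, $k\ge2$, the splitting
lineage is replaced by its two daughters, and a new gap $g_k$ opens between
them. Thus $g_k$ is inserted uniformly into one of the $k-1$ places between
the older gaps. It follows that the cyclic order of $g_1,\ldots,g_n$ is
uniform and independent of the times $T_k$.

Number the tips clockwise, starting from a uniformly chosen one, and let $E_i$
be the age at time $U_n$ of the gap between tips $i$ and $i+1$. Then
$(E_1,\ldots,E_n)$ is a uniformly random permutation of the ages
\[
T_n,\quad T_n+T_{n-1},\quad\ldots,\quad T_n+\cdots+T_1=U_n.
\]
These ages are distributed as the order statistics of $n$ independent standard
exponentials \cite{Renyi}: by lack of memory, the successive spacings of such
a sample are independent exponentials with rates $n,n-1,\ldots,1$. A random
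permutation of the order statistics restores the law of the sample, so the
$E_i$ are independent standard exponentials, with maximum $U_n$.

Two distinct tips cut the circle into two arcs. The descendants of their most
recent common ancestor form a block of consecutive tips, and one of the two
arcs lies inside this block. All gaps inside the block opened at or after the
split of that ancestor, and the gap opened by this split lies between the two
tips. Hence the largest age on this arc is the time back to the ancestor. The
other arc contains $g_1$, whose age is $U_n$.
\end{proof}

\begin{lemma}\label{LW}
For $1\le d\le n$, the moving average
$W_d=\frac1n\sum_{i=1}^ne^{-2\alpha G_{i,d}}$ satisfies
\[
\E{W_d}=b_{d,2\alpha},\qquad \Var{W_d}\le\frac{2d}{n}\,b_{d,4\alpha}.
\]
\end{lemma}

\begin{proof}
As a maximum of $d$ independent standard exponentials, $G_{i,d}$ has the law
of $U_d$. So each of the $n$ terms has mean $b_{d,2\alpha}$ and second moment
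$b_{d,4\alpha}$. Terms belonging to disjoint arcs are independent, and an arc
of $d$ gaps meets at most $2d-1$ such arcs, itself included. Hence at most
$2dn$ of the $n^2$ covariances are nonzero, and each is at most
$b_{d,4\alpha}$ by the Cauchy--Schwarz inequality.
\end{proof}

\section{Interspecies covariance}\label{Scov}

Let $\tree$ be the $\sigma$-algebra generated by the Yule $n$-tree and the
above numbering, which has no effect on $\Yb_n$. By \eqref{OU}, given $\tree$
the normalized tip values $Y_1,\ldots,Y_n$ are jointly normal, with common
mean and covariances
\[
\mu_n=\delta e^{-\alpha U_n},\qquad
c_{ij}=e^{-2\alpha\tau_{ij}}-e^{-2\alpha U_n}.
\]
Indeed, the value at the common ancestor of $i$ and $j$ has variance
$1-e^{-2\alpha(U_n-\tau_{ij})}$, and each of the two tips receives
$e^{-\alpha\tau_{ij}}$ times this value plus independent noise. Consequently,
\begin{equation}\label{cond}
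\text{given }\tree,\quad \Yb_n\text{ has the law }N(\mu_n,\,v_n/n),
\qquad\text{where } v_n=\frac1n\sum_{i,j}c_{ij}.
\end{equation}

\begin{lemma}\label{Lv}
We have \ $\displaystyle v_n=1+2\sum_{d=1}^{n-1}W_d-(2n-1)W_n$.
\end{lemma}

\begin{proof}
By Lemma \ref{Lcircle}, $e^{-2\alpha U_n}=W_n$. Thus $c_{ii}=1-W_n$, and for
$1\le d<n$ the same lemma gives
\[
c_{i,i+d}=e^{-2\alpha G_{i,d}}+e^{-2\alpha G_{i+d,n-d}}-2W_n.
\]
The average of this over $i$ is $W_d+W_{n-d}-2W_n$. Sum over $d$ and add the
diagonal contribution $1-W_n$.
\end{proof}

\begin{lemma}\label{Lmean}
As $n\to\infty$,
\[
\E{v_n}\sim
\begin{cases}
\frac{2\alpha+1}{2\alpha-1}, & \alpha>1/2,\\[2pt]
2\ln n, & \alpha=1/2,\\[2pt]
\frac{4\alpha}{1-2\alpha}\,\Gamma(1+2\alpha)\,n^{1-2\alpha}, & \alpha<1/2.
\end{cases}
\]
\end{lemma}

\begin{proof}
Write $b_d=b_{d,2\alpha}$ and $b_0=1$. By Lemmas \ref{LW} and \ref{Lv},
\[
\E{v_n}=1+2\sum_{d=1}^{n-1}b_d-(2n-1)b_n.
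\]
If $\alpha>1/2$, then $nb_n\to0$ by \eqref{b}, and the identity
$(2\alpha-1)b_d=d\,b_{d-1}-(d+1)b_d$ telescopes to
$\sum_{d\ge1}b_d=1/(2\alpha-1)$. If $\alpha=1/2$, then $b_d=1/(d+1)$. If
$\alpha<1/2$, then \eqref{b} gives $\sum_{d<n}b_d\sim nb_n/(1-2\alpha)$, so
that $\E{v_n}\sim\frac{4\alpha}{1-2\alpha}\,nb_n$.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{Sproof}

\begin{lemma}\label{Lvar}
The sequence $\Var{v_n}$ is bounded if $\alpha=1/2$ and tends to $0$ if
$\alpha>1/2$.
\end{lemma}

\begin{proof}
By Lemma \ref{LW} and \eqref{b}, the standard deviation of $W_d$ is at most
$Cn^{-1/2}d^{1/2-2\alpha}$, where $C$ depends only on $\alpha$. Lemma \ref{Lv}
and the triangle inequality in $L^2$ give
\[
\sqrt{\Var{v_n}}\le\frac{2C}{\sqrt n}\sum_{d=1}^{n-1}d^{1/2-2\alpha}
+2Cn^{1-2\alpha}.
\]
For $\alpha=1/2$ the sum is at most $2\sqrt n$. For $\alpha>1/2$ its terms are
$o(d^{-1/2})$, so the sum is $o(\sqrt n)$.
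\end{proof}

\begin{proof}[Proof of Theorem \ref{main} (i) and (ii)]
Put $(a_n,s^2)=\big(1,\frac{2\alpha+1}{2\alpha-1}\big)$ in case (i) and
$(a_n,s^2)=(\ln n,2)$ in case (ii). By \eqref{cond},
\[
\sqrt{n/a_n}\;\Yb_n\stackrel{d}{=}\sqrt{n/a_n}\;\mu_n+\sqrt{v_n/a_n}\;Z,
\]
where $Z$ is standard normal and independent of $\tree$. The first term on the
right has second moment $\delta^2nb_{n,2\alpha}/a_n$, which tends to $0$ by
\eqref{b}. Lemmas \ref{Lmean} and \ref{Lvar} with Chebyshev's inequality show
that $v_n/a_n\to s^2$ in probability. Hence the right-hand side converges in
probability to $sZ$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} (iii)]
Let $\mathcal F_n$ be the history of the tree and the trait up to time $U_n$,
excluding the choice of the lineage that splits at that time. The split
duplicates a uniformly chosen tip value, so the average of the $n+1$ values
immediately afterwards has conditional mean $\Yb_n$. These values then evolve
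by \eqref{OU} for the independent time $T_{n+1}$. Therefore
\[
\E{\Yb_{n+1}\mid\mathcal F_n}=\E{e^{-\alpha T_{n+1}}}\Yb_n
=\frac{b_{n+1,\alpha}}{b_{n,\alpha}}\,\Yb_n,
\]
that is, $\Yb_n/b_{n,\alpha}$ is a martingale. By \eqref{b}, \eqref{cond} and
Lemma \ref{Lmean},
\begin{align*}
\E{n^\alpha\Yb_n}&=\delta\,n^\alpha b_{n,\alpha}\to\delta\,\Gamma(1+\alpha),\\
\E{(n^\alpha\Yb_n)^2}&=\delta^2n^{2\alpha}b_{n,2\alpha}+n^{2\alpha-1}\E{v_n}
\to\Big(\delta^2+\frac{4\alpha}{1-2\alpha}\Big)\Gamma(1+2\alpha).
\end{align*}
Since $n^\alpha b_{n,\alpha}\to\Gamma(1+\alpha)>0$, the martingale is bounded
in $L^2$, so it converges almost surely and in $L^2$. The same is then true of
$n^\alpha\Yb_n$, and the two displayed limits are the first two moments of its
limit.
\end{proof}

\begin{remark}
Lemma \ref{Lvar} takes the place of \cite[Lemma 5.3]{BS}. The computation
there treats the coalescence events of two independently sampled pairs of tips
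as independent, which is true only conditionally on the tree. For $n=4$, one
pair coalesces at the first split with probability $5/9$, while both do so
with probability $17/54\ne(5/9)^2$. Lemma \ref{LW} covers the randomness of
the tree shape and of the branch lengths together, so this issue does not
arise here.
\end{remark}

\section{Consistency of the sample variance}\label{Scons}

We show that $S_n^2\to\sigma^2/2\alpha$ in $L^2$ for every $\alpha>0$, which
is the result of \cite[Section 6]{BS}. With $Q_n=\frac1n\sum_iY_i^2$,
\[
S_n^2=\frac{\sigma^2}{2\alpha}\cdot\frac{n}{n-1}\big(Q_n-\Yb_n^2\big),
\]
so it is enough to prove that $Q_n\to1$ and $\Yb_n^2\to0$ in $L^2$. Note that
$0\le c_{ij}\le1$ and $\mu_n^2\le\delta^2$, and that $\E{v_n}/n\to0$ by Lemma
\ref{Lmean}. Conditional normality gives
\[
\Cov{Y_i^2,Y_j^2\mid\tree}=2c_{ij}^2+4\mu_n^2c_{ij}\le(2+4\delta^2)c_{ij}
\]
and $\E{Q_n\mid\tree}=1+(\delta^2-1)e^{-2\alpha U_n}$. Hence
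\[
\E{(Q_n-1)^2}\le(2+4\delta^2)\frac{\E{v_n}}{n}+(\delta^2-1)^2b_{n,4\alpha}
\to0.
\]
Finally, by \eqref{cond} and $v_n/n\le1$,
\[
\E{\Yb_n^4}\le3\E{(\mu_n^2+v_n/n)^2}
\le3(1+\delta^2)\Big(\delta^2b_{n,2\alpha}+\frac{\E{v_n}}{n}\Big)\to0.
\]

\end{document}
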